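\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket,cite,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}

\title{Computing the quantum guesswork in fixed dimension:\\
a polynomial algorithm with SETH-optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum guesswork is the least average number of one-at-a-time guesses
that identify a state drawn from a known ensemble. The exact algorithms
proposed for it so far apply to equiprobable qubit states, and their running
time bounds are factorial or double factorial in the number $N$ of states.
We show that, in every fixed dimension $d \ge 2$, the guesswork for any prior
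and any nondecreasing cost function can be computed exactly with an expected
number $O(N^{4(d-1)} \log N)$ of ring operations and comparisons. For
vertex-transitive sets of equiprobable qubit states and the standard cost, a
deterministic algorithm needs $O(N^3 \log N)$ operations. We then prove that
the exponent $4(d-1)$ is optimal for every $d$, assuming the randomized strong
exponential time hypothesis (SETH). This holds already for centrally symmetric
ensembles of equiprobable mixed states, and even if a sufficiently small
inverse-polynomial error is allowed. The same construction shows that computing
the guesswork is NP-hard when the dimension is part of the input.
\end{abstract}

\section{Introduction}

Consider the following game. A referee draws one of $N$ known quantum states
according to a known prior, and hands a single copy of it to a player. The
player names candidates one after another, and stops upon naming the right
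one. The least expected number of attempts is the \emph{quantum
guesswork}~\cite{CCWF15, HKDW22, DBK22}, the quantum version of a quantity
studied by Massey and Arikan~\cite{Mas94, Ari96}.

An optimal player needs only one measurement, whose outcome is the order in
which to name the candidates~\cite{HKDW22}. The guesswork is therefore the
value of a semidefinite program with $N!$ matrix variables~\cite{CCWF15}. For
equiprobable qubit states, Dall'Arno, Buscemi, and Koshiba~\cite{DBK21} wrote
it as a quadratic assignment problem, which they solved exactly and without
divisions in $O(N!)$ steps. Their main result lowers this to $O(N!!)$ under
central symmetry, to $O((N-1)!)$ under vertex transitivity, and to
$O((N-2)!!)$ under both. The later branch-and-bound algorithm of
Ref.~\cite{AND23} has the same worst-case bounds, and closed forms are known
for special families such as regular polygons and certain
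antiprisms~\cite{DBK22, Dal23}. These works point to the NP-hardness of the
general quadratic assignment problem, which however does not imply the
hardness of the instances that arise from the guesswork.

A better bound for equiprobable qubit states is implicit in computational
geometry. That case amounts to finding the longest vertex of a
three-dimensional zonotope with $\binom{N}{2}$ generators, and all such
vertices can be listed with $O(N^4)$ arithmetic operations (see
Ref.~\cite{EOS86} and Lemma~2.2 of Ref.~\cite{OR04}). We therefore do not
regard polynomial solvability of that case as new. For a general ensemble in
dimension $d$, the same enumeration gives $O(N^{2(d^2-1)})$ vertices, and
the guesswork is no longer determined by the longest one. As for lower bounds,
Euclidean norm maximization over general zonotopes was recently shown to be
W[1]-hard in the dimension~\cite{DJ26, DFG26}. The accompanying running time
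bounds determine the exponent at best up to a constant factor, and do not
address any fixed dimension.

Our main result determines the exponent of the guesswork problem in every fixed
dimension, conditionally on the randomized strong exponential time hypothesis:
it is $4(d-1)$. The upper bound is unconditional. It is attained by an exact,
division-free, randomized algorithm that accepts any prior and any
nondecreasing cost. The lower bound holds for centrally symmetric ensembles of
equiprobable mixed states. Under the hypothesis, central symmetry thus cannot
lower the exponent $4$ of the qubit problem, whereas we show that vertex
transitivity lowers it to at most $3$. We also prove NP-hardness for unbounded
dimension.

\section{Formalization}

An ensemble in dimension $d \ge 2$ is a tuple $(\rho_1, \dots, \rho_N)$ of
$N \ge 2$ positive semidefinite operators on $\mathbb{C}^d$ whose traces, the
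prior probabilities, sum to one. Succeeding at the $i$-th attempt costs
$\gamma_i$, with $\gamma_1 \le \dots \le \gamma_N$. The \emph{standard cost} is
$\gamma_i = i$. An \emph{ordering} is a permutation $\sigma$ of
$\{1, \dots, N\}$, and the minimum guesswork is
\begin{align*}
  G_{\min} := \min_{\pi} \sum_\sigma \Tr[\pi_\sigma R_\sigma],
  \qquad R_\sigma := \sum_{i=1}^N \gamma_i \rho_{\sigma(i)},
\end{align*}
where $\pi$ ranges over measurements, that is, $\pi_\sigma \ge 0$ and
$\sum_\sigma \pi_\sigma = I$.

For any nonempty finite family $\mathcal{R}$ of Hermitian operators,
semidefinite duality gives
\begin{align}
  \label{eq:dual}
  \val(\mathcal{R}) := \min_\pi \sum_{R \in \mathcal{R}} \Tr[\pi_R R]
  = \max \left\{ \Tr Y \;\middle|\; Y \le R \textrm{ for all } R \in
  \mathcal{R} \right\}.
\end{align}
Both optima are attained, since both programs are strictly feasible. The
optimal $Y$ is unique: for any optimal $\pi$, complementary slackness gives
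$(R - Y) \pi_R = 0$, hence $Y = \sum_R R \pi_R$.

For real vectors $v_1, \dots, v_N$ and an ordering $\sigma$, let
\begin{align*}
  \avg{\sigma} := \sum_{i=1}^N (2i - N - 1) v_{\sigma(i)}
  = \sum_{i<j} \left( v_{\sigma(j)} - v_{\sigma(i)} \right).
\end{align*}
Reversing $\sigma$ changes the sign of $\avg{\sigma}$. For any vector $u$,
\begin{align}
  \label{eq:support}
  \max_\sigma u \cdot \avg{\sigma} = \sum_{i<j} |u \cdot (v_i - v_j)|,
\end{align}
and the maximizers are exactly the orderings for which $u \cdot v_{\sigma(i)}$
is nondecreasing in $i$. For equiprobable qubit states with Pauli vectors $v_i$
and the standard cost, one has~\cite{DBK22, DBK21}
\begin{align}
  \label{eq:qap}
  G_{\min} = \frac12 \left( N + 1 - \frac{\sqrt{g}}{N} \right),
  \qquad g := \max_\sigma |\avg{\sigma}|^2,
\end{align}
where $|\cdot|$ is the Euclidean norm.

We use the computational model of Ref.~\cite{DBK21}. Up to a common scaling,
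the costs and the real and imaginary parts of the entries of the $\rho_i$
belong to a subring of $\mathbb{R}$, such as $\mathbb{Z}$ or
$\mathbb{Z}[\sqrt5]$. Each addition, subtraction, multiplication, or comparison
counts as one operation. For integer inputs of $\ell$ bits and fixed $d$, our
algorithms handle only integers of $O(\ell + \log N)$ bits. Our lower bound is
stated in terms of bit operations.

\section{Main result}
\label{sect:main}

Let $D := 2(d-1)$. We fix a unit vector $\ket{0}$ of the standard basis and
identify its orthogonal complement $\mathbb{C}^{d-1}$ with $\mathbb{R}^D$. In
this section, implied constants may depend on $d$.

We first discard most orderings. For $x \in \mathbb{R}^D$ let
\begin{align*}
  \ket{\psi_x} := \ket{0} + \ket{x}, \qquad
  f_{ij}(x) := \bra{\psi_x} (\rho_i - \rho_j) \ket{\psi_x}.
\end{align*}
Each $f_{ij}$ is a real polynomial of degree at most two. It is nonzero exactly
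when $(i,j)$ belongs to the set $\mathcal{E}$ of ordered pairs with
$\rho_i \neq \rho_j$. We call $x$ \emph{generic} if $f_e(x) \ne 0$ for all
$e \in \mathcal{E}$. Let $\sigma_x$ list the states by nonincreasing value of
$\bra{\psi_x} \rho_i \ket{\psi_x}$, with ties resolved in favor of the smaller
index. The next lemma is a dual form of the known principle that one should
guess in order of posterior probability~\cite{CCWF15, AND23}.

\begin{lmm}[Sorting]
  \label{lmm:sort}
  If a family $\mathcal{R}$ of operators $R_\sigma$ contains $R_{\sigma_x}$
  for every generic $x$, then $G_{\min} = \val(\mathcal{R})$.
\end{lmm}

\begin{proof}
  Let $Y$ be feasible for $\mathcal{R}$ in Eq.~\eqref{eq:dual}. For any
  $\sigma$ and any generic $x$, the rearrangement inequality gives
  \begin{align*}
    \bra{\psi_x} Y \ket{\psi_x} \le \bra{\psi_x} R_{\sigma_x} \ket{\psi_x}
    \le \bra{\psi_x} R_\sigma \ket{\psi_x}.
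  \end{align*}
  The multiples of these vectors $\psi_x$ are dense in $\mathbb{C}^d$, so
  $Y \le R_\sigma$. Hence $\mathcal{R}$ and the family of all $R_\sigma$ have
  the same feasible operators $Y$.
\end{proof}

We will produce such a family by walking along curves in $\mathbb{R}^D$. We
need three standard facts of real algebraic geometry~\cite{BPR06, vdD98}. By a
\emph{fixed formula} we mean a first-order formula over the reals, with integer
coefficients, that depends only on $d$.
\begin{enumerate}
\item[(A)] A fixed formula is equivalent to a fixed Boolean combination of
  sign conditions on integer polynomials in its free variables. It can
  therefore be decided with $O(1)$ operations.
\item[(B)] A subset of $\mathbb{R}^D$ defined by a fixed formula with real
  parameters splits into $O(1)$ connected cells. Each cell, and one point in
  it, is defined by a fixed formula in the same parameters. A cell of dimension
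  zero is a point. A cell of dimension one is mapped homeomorphically onto an
  open interval by one of the coordinates.
\item[(C)] For a polynomial map $F : \mathbb{R}^D \to \mathbb{R}^{D-1}$, one has
  $\dim F^{-1}(y) \le 1$ for all $y$ outside the zero set of some nonzero
  polynomial.
\end{enumerate}

The polynomials $f_e$ can be highly degenerate, so we perturb them, as is
customary~\cite{BPR06, EM90}. Given positive numbers
$(\epsilon_e)_{e \in \mathcal{E}}$, for $S \subseteq \mathcal{E}$ let
\begin{align*}
  Z_S := \left\{ x \in \mathbb{R}^D \;\middle|\; f_e(x) = \epsilon_e
  \textrm{ for all } e \in S \right\}.
\end{align*}
We call $\epsilon$ \emph{admissible} if $\dim Z_S \le 1$ whenever $|S| = D-1$.
By (C), this holds whenever $\epsilon$ avoids the zeros of finitely many
nonzero polynomials. The \emph{tracks} are the cells of the sets $Z_S$ with
$|S| = D-1$, together with the point given by (B) in each cell of the sets
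$Z_S$ with $|S| < D-1$. For admissible $\epsilon$ there are $O(N^{2(D-1)})$
tracks, and each is a point or a curve.

\begin{lmm}[Covering]
  \label{lmm:cover}
  Let $\epsilon$ be admissible and sufficiently small. Then for every generic
  $x$ there is a point $x'$ on a track such that $\sigma_{x'} = \sigma_x$.
\end{lmm}

\begin{proof}
  Let $E := \{ e \in \mathcal{E} \mid f_e(x) > 0 \}$, and let $\Omega$ be the
  closed set on which $f_e \ge \epsilon_e$ for all $e \in E$. Every
  $x' \in \Omega$ has $\sigma_{x'} = \sigma_x$. Only finitely many sets $E$
  occur, so all the corresponding sets $\Omega$ are nonempty for small
  $\epsilon$.

  Choose $x' \in \Omega$ such that
  $S := \{ e \in E \mid f_e(x') = \epsilon_e \}$ is maximal under inclusion.
  If $|S| \ge D-1$, then $x'$ lies on a track. Otherwise, let $\Gamma$ be the
  cell of $Z_S$ containing $x'$. By maximality, at every point of
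  $\Gamma \cap \Omega$ the inequalities indexed by $E \setminus S$ are strict.
  So $\Gamma \cap \Omega$ is both open and closed in $\Gamma$. Since $\Gamma$
  is connected, it is contained in $\Omega$, and so is its chosen point.
\end{proof}

Sorting anew at every step along a track would cost an extra factor $N$. As in
Ref.~\cite{DBK21}, we avoid this by updating the relevant sum after each
transposition.

\begin{lmm}[Walking]
  \label{lmm:walk}
  The operators $R_{\sigma_x}$, with $x$ on a given track, can be listed with
  $O(N^2 \log N)$ operations on the input and on $\epsilon$. The list has
  length $O(N^2)$.
\end{lmm}

\begin{proof}
  For a point it suffices to sort once, using (A) for the comparisons.
  Consider a curve, parametrized by a coordinate as in (B). For $i<j$, state
  $i$ precedes state $j$ exactly where $f_{ij} \ge 0$. By (B), this subset of
  the curve has $O(1)$ boundary points, which we call the \emph{events} of the
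  pair. Each event is defined by a fixed formula in $O(1)$ parameters, so by
  (A) all events can be sorted with $O(N^2 \log N)$ operations. They cut the
  curve into $O(N^2)$ pieces, alternately open intervals and points, on which
  $\sigma_x$ is constant. By (A), the relative order of two states on a given
  piece can be decided with $O(1)$ operations.

  Sort the states on the first piece and compute $R_\sigma$. Between two
  consecutive pieces, only the pairs with an event at their common boundary
  can change order. Place these pairs in a queue. Remove the pairs one at a
  time. If a removed pair is currently adjacent and in the wrong order for the
  new piece, swap it and enqueue the at most two pairs that become adjacent.
  Every adjacent pair in the wrong order is in the queue at all times, so the
  ordering is correct when the queue is empty.

  Each swap removes one inversion. The work is therefore proportional to the
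  initial length of the queue, which sums to $O(N^2)$ over the curve. Finally,
  swapping positions $i$ and $i+1$ adds
  $(\gamma_{i+1} - \gamma_i)(\rho_{\sigma(i)} - \rho_{\sigma(i+1)})$ to
  $R_\sigma$, which takes $O(1)$ operations.
\end{proof}

It remains to solve program~\eqref{eq:dual} for the resulting list. For qubits
we use its interpretation in terms of balls, known from state
discrimination~\cite{DT10}.

\begin{thm}[Exact computation]
  \label{thm:upper}
  Fix $d \ge 2$. There is a randomized algorithm that, for any ensemble of $N$
  states in dimension $d$ and any nondecreasing cost, performs an expected
  number $O(N^{4(d-1)} \log N)$ of operations and always returns
  \begin{enumerate}
  \item at most $d^2+1$ orderings that support an optimal measurement, and
  \item $G_{\min}$, as a specified real root of a nonzero polynomial over the
    input ring, of degree bounded in terms of $d$.
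  \end{enumerate}
  For $d = 2$ the degree is at most two, so $G_{\min}$ is obtained in closed
  form.
\end{thm}

\begin{proof}
  Apply Lemma~\ref{lmm:walk} to every track. With $O(N^{2D} \log N)$
  operations this yields a list $\mathcal{R}$ of $O(N^{2D})$ operators. By
  Lemmas~\ref{lmm:sort} and~\ref{lmm:cover},
  $\val(\mathcal{R}) = G_{\min}$. With each operator we store its track and
  piece, from which its ordering can be recovered by sorting.

  No numerical value of $\epsilon$ is needed. Number the pairs in
  $\mathcal{E}$ and treat $1 \gg \epsilon_1 \gg \epsilon_2 \gg \dots > 0$ as
  indeterminates. Each test asks for the sign of a polynomial of bounded degree
  in $O(1)$ of them, with coefficients in the input ring. We answer with the
  sign of the coefficient of its dominant nonzero monomial. For a given input
  only finitely many polynomials can be tested. So there are arbitrarily small
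  real values of $\epsilon$ that give all these answers and also avoid the
  zeros of the polynomials from (C). The symbolic run coincides with the run
  for such an $\epsilon$, and the listed operators do not involve $\epsilon$.

  Next we use the theory of LP-type problems~\cite{SW92, Cla95}. Suppose that
  a monotone function on the subsets of a finite set has two properties.
  First, if two nested subsets have the same value, then any element whose
  addition changes one value also changes the other. Second, every subset
  contains a subset of bounded size with the same value. Then such a bounded
  subset of the whole set can be found with an expected linear number of
  comparisons between values of subsets of bounded size.

  The function $\val$, with $\val(\emptyset) := +\infty$, is monotone. By
  uniqueness, nested families of equal value have the same optimal $Y$, and
  adding $R$ changes the value exactly when $Y \not\le R$. This is the first
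  property. For a nonempty family $\mathcal{R}'$, the convex sets
  $\{ Y \mid Y \le R, \ \Tr Y > \val(\mathcal{R}') \}$ with
  $R \in \mathcal{R}'$ have empty intersection. They lie in a real space of
  dimension $d^2$, so by Helly's theorem at most $d^2+1$ of them already have
  empty intersection. This is the second property. By (A), each comparison
  takes $O(1)$ operations.

  We thus find $\mathcal{B} \subseteq \mathcal{R}$ with
  $|\mathcal{B}| \le d^2+1$ and $\val(\mathcal{B}) = G_{\min}$. An optimal
  measurement for $\mathcal{B}$ is optimal for the ensemble. By (A), the
  singleton $\{G_{\min}\}$ is described by sign conditions on $O(1)$
  univariate polynomials of bounded degree over the input ring. Some nonzero
  polynomial among them vanishes at $G_{\min}$, since otherwise the conditions
  would hold on an interval. Again by (A), we can identify this polynomial and
  the root.

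  Finally, let $d = 2$. Expand the optimal $Y$ and each $R \in \mathcal{B}$ in
  the identity and the Pauli matrices, with coefficients $(y, c)$ and
  $(\alpha_R, c_R)$ in $\mathbb{R} \times \mathbb{R}^3$. Then $G_{\min} = 2y$,
  and $Y \le R$ means $|c - c_R| \le \alpha_R - y$. The point $c$ lies in the
  convex hull of the $c_R$ with tight constraints; otherwise, moving it toward
  that hull would allow $y$ to increase. Choose among them affinely independent
  points $c_0, \dots, c_m$ whose convex hull contains $c$. If $y = \alpha_j$
  for some $j$, we are done. Otherwise consider the equations
  \begin{align*}
    |c' - c_j|^2 = (\alpha_j - y')^2, \qquad j = 0, \dots, m.
  \end{align*}
  Their differences are linear in $(c', y')$. They determine a unique point
  $c'(y')$ in the affine hull of the $c_j$, depending affinely on $y'$. After
  clearing denominators, the equation for $j=0$ has degree at most two in
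  $y'$, coefficients in the input ring, and the root $y$. It is not an
  identity. If it were, then for $y'$ slightly above $y$ the point $c'(y')$
  would be strictly closer than $c$ to every $c_j$, which is impossible for
  $c$ in their convex hull. The equation is found by trying the $O(1)$ subsets
  of $\mathcal{B}$.
\end{proof}

In the setting of Ref.~\cite{DBK21} one can walk along great circles, and
neither perturbation nor randomness is needed. Algorithm~\ref{algo:sweep} is an
angular sweep of the kind used for $L_1$ principal components~\cite{MKP14},
restricted by symmetry to few circles. Its fractions are compared by
cross-multiplication.

\begin{algorithm}
\caption{Guesswork (equiprobable qubit states)}
\label{algo:sweep}
\begin{algorithmic}
  \REQUIRE set $\mathcal{V}$ of $N$ Pauli vectors, and set $\mathcal{V}_0$ of
  orbit representatives
  \ENSURE $g$ as in Eq.~\eqref{eq:qap}
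  \STATE $g \gets 0$
  \FOR{$v \in \mathcal{V}_0$ and $v' \in \mathcal{V} \setminus \{v\}$}
  \STATE $w \gets v - v'$
  \STATE $e_1 \gets$ a nonzero cross product of $w$ with a coordinate vector;
  \ $e_2 \gets w \times e_1$
  \STATE list the $\binom{N}{2}$ differences $\delta$, signed so that
  $(e_1 \cdot \delta, e_2 \cdot \delta, w \cdot \delta)$ is lexicographically
  positive
  \STATE $s_0 \gets \sum_{e_1 \cdot \delta = e_2 \cdot \delta = 0} \delta$;
  \ $s \gets \sum_{e_1 \cdot \delta = 0 < e_2 \cdot \delta} \delta -
  \sum_{e_1 \cdot \delta > 0} \delta$
  \STATE $g \gets \max(g, |s_0 + s|^2, |s_0 - s|^2)$
  \FOR{$\delta$ with $e_1 \cdot \delta > 0$, by nondecreasing
    $-(e_2 \cdot \delta)/(e_1 \cdot \delta)$}
  \STATE $s \gets s + 2\delta$; \ $g \gets \max(g, |s_0 + s|^2, |s_0 - s|^2)$
  \ENDFOR
  \ENDFOR
  \RETURN $g$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Symmetries]
  \label{thm:sym}
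  Let $\mathcal{V}$ be a set of $N$ equiprobable Pauli vectors, invariant
  under a group of orthogonal matrices, and let
  $\mathcal{V}_0 \subseteq \mathcal{V}$ meet every orbit.
  Algorithm~\ref{algo:sweep} computes $g$, and hence the guesswork for the
  standard cost, with $O(|\mathcal{V}_0| N^3 \log N)$ operations. For
  vertex-transitive $\mathcal{V}$ one can take $|\mathcal{V}_0| = 1$.
\end{thm}

\begin{proof}
  The algorithm sorts $O(N^2)$ items fewer than $|\mathcal{V}_0| N$ times,
  which gives the operation count. Every vector $z = s_0 \pm s$ that it tests
  is a signed sum of all the differences. By Eq.~\eqref{eq:support},
  $|z|^2 \le \sum_\delta |z \cdot \delta| \le |z| \sqrt{g}$, so the output is
  at most $g$.

  Conversely, $g$ is attained at a vertex of the convex hull of the vectors
  $\avg{\sigma}$. This vertex is the unique maximizer in
  Eq.~\eqref{eq:support} for an open set of vectors $u$. Hence it equals
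  $\sum_\delta \sgn(u \cdot \delta) \delta$ for all $u$ in some chamber of the
  planes $\delta^\perp$. The chamber has a two-dimensional face in a plane
  $w^\perp$ with $w = v - v'$. After applying a symmetry, we may assume
  $v \in \mathcal{V}_0$. The relative interior of that face contains a vector
  $u_0 = \pm(\tau e_1 + e_2)$ that is orthogonal only to the differences
  parallel to $w$. Taking $u = u_0 \pm \eta w$ with small $\eta > 0$, the
  vertex equals
  \begin{align*}
    \pm s_0 \pm \sum_{\delta \nparallel w}
    \sgn(\tau e_1 \cdot \delta + e_2 \cdot \delta) \, \delta.
  \end{align*}
  The last sum is the value of $s$ once the differences with sorting key below
  $\tau$ have been processed. So the squared norm of the vertex is tested.
\end{proof}

The randomized strong exponential time hypothesis (SETH)~\cite{IP01} states
that for every $\eta > 0$ there is $k$ such that no bounded-error algorithm
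decides $k$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$. We call a set of
density matrices \emph{centrally symmetric} if it is invariant under
$\varrho \mapsto 2I/d - \varrho$. For qubits this means
$\mathcal{V} = -\mathcal{V}$.

\begin{thm}[Optimality]
  \label{thm:lower}
  There is an absolute constant $c$ with the following property. Consider the
  problem of approximating $G_{\min}$ within $N^{-c}$, for the standard cost
  and a centrally symmetric set of $N$ distinct, equiprobable, possibly mixed
  states whose entries have rational real and imaginary parts.
  \begin{enumerate}
  \item Assume SETH. For every fixed $d \ge 2$ and $\eta > 0$, no
    bounded-error algorithm solves the problem in dimension $d$ in time
    $O(N^{4(d-1) - \eta})$, even if the entries have a common denominator of
    $O(\log N)$ bits.
  \item If $d$ is part of the input, the problem is NP-hard.
  \end{enumerate}
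\end{thm}

The proof is given in Section~\ref{sect:lower}. On the inputs of the first
statement, Theorem~\ref{thm:upper} uses $N^{4(d-1)} (\log N)^{O(1)}$ expected
bit operations, so the two exponents match. Table~\ref{tab:complexity} collects
the bounds.

\begin{table}[h!]
  \centering
  \caption{Complexity of the guesswork for the standard cost. The first four
    rows refer to equiprobable qubit states, for which zonotope
    enumeration~\cite{EOS86, OR04} also gives $O(N^4)$. The upper bound in the
    last row holds in expectation.}
  \label{tab:complexity}
  \begin{tabular}{|l|c|c|c|}
    \hline
    Ensemble & Refs.~\cite{DBK21, AND23} & This work & Optimal exponent (SETH)\\
    \hline
    No symmetry & $O(N!)$ & $O(N^4 \log N)$ & $4$\\
    Centrally symmetric & $O(N!!)$ & $O(N^4 \log N)$ & $4$\\
    Vertex transitive & $O((N-1)!)$ & $O(N^3 \log N)$ & at most $3$\\
    Both symmetries & $O((N-2)!!)$ & $O(N^3 \log N)$ & at most $3$\\
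    Any prior, fixed $d$ & not covered & $O(N^{4(d-1)} \log N)$ & $4(d-1)$\\
    \hline
  \end{tabular}
\end{table}

\section{An explicit example}

We illustrate the closed form for a nonuniform prior, where
Eq.~\eqref{eq:qap} does not apply. Take the four BB84 states and the standard
cost. The two bases are chosen with probabilities $p \ge q$, where $p + q = 1$,
and the two states of each basis are equally likely.

In the notation of the proof of Theorem~\ref{thm:upper}, exchanging every state
with its orthogonal partner preserves $\alpha_R$ and negates $c_R$. By
uniqueness the optimal $Y$ has $c = 0$, so
$G_{\min} = 2 \min_R (\alpha_R - |c_R|)$. If the likelier basis occupies
positions $\{1,2\}$, $\{1,3\}$, or $\{1,4\}$, then
$5 - 4(\alpha_R - |c_R|)$ equals, respectively,
\begin{align*}
  2(p-q) + \sqrt{p^2+q^2}, \qquad p - q + 2\sqrt{p^2+q^2}, \qquad
  \sqrt{9p^2+q^2}.
\end{align*}
The other three placements exchange $p$ and $q$ and are no better. Since
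$\sqrt{p^2+q^2} \le p + q/2$, the first two numbers are at most $3p$. Therefore
\begin{align*}
  G_{\min} = \frac{5 - \sqrt{9p^2+q^2}}{2}.
\end{align*}
For $p = q$ this is the known value $(10 - \sqrt{10})/4$~\cite{HKDW22, DBK22}.

\section{A matching conditional lower bound}
\label{sect:lower}

In this section we prove Theorem~\ref{thm:lower}. We first reduce the guesswork
of certain ensembles to a norm maximization in $\mathbb{R}^{D+1}$. We then
encode the $2^n$ assignments of a formula as integer points in a
$D$-dimensional box of side about $2^{n/D}$, so that each clause becomes a
periodic condition on one linear form. By periodicity, the values of that form
can be tested by the pairwise differences of only about $2^{n/(2D)}$ states.
This square root is the origin of the exponent $2D$.

Here implied constants are absolute unless stated otherwise. Let $r := d-1$,
and let $\Pi$ be the projector onto the complement
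$\mathbb{C}^r = \mathbb{R}^D$ of $\ket{0}$. For
$(z,h) \in \mathbb{R}^D \times \mathbb{R}$ define
\begin{align*}
  A(z,h) := h \left( \ket{0}\!\bra{0} - \frac{\Pi}{r} \right)
  + \ket{0}\!\bra{z} + \ket{z}\!\bra{0}, \qquad
  \|(z,h)\|^2 := r|z|^2 + h^2.
\end{align*}
The map $A$ is real linear and injective, and its values are traceless. We call
a finite set of nonzero vectors of $\mathbb{C}^r$ \emph{balanced} if $\Pi/r$ is
a convex combination of the rank-one projectors onto them.

\begin{lmm}[Embedding]
  \label{lmm:embed}
  Let $v_1, \dots, v_N \in \mathbb{R}^{D+1}$ and $\lambda > 0$ be such that
  all $\rho_i := (I/d + \lambda A(v_i))/N$ are positive semidefinite. For the
  standard cost, write $G_{\min} = (N+1)/2 - \lambda \nu / N$. Then
  $\nu \le \max_\sigma \|\avg{\sigma}\|$. Moreover, if
  $\avg{\sigma_j} = (z_j, h_j)$ and the $z_j$ form a balanced set, then
  $\nu \ge \min_j \|\avg{\sigma_j}\|$.
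\end{lmm}

\begin{proof}
  One has
  $R_\sigma = \frac{N+1}{2} \sum_i \rho_i + \frac{\lambda}{2N} A(\avg{\sigma})$,
  so
  \begin{align}
    \label{eq:nu}
    -2\nu = \min_\pi \sum_\sigma \Tr[\pi_\sigma A(\avg{\sigma})].
  \end{align}
  Let $J := \ket{0}\!\bra{0} + \Pi/r$. Write $z = |z| \hat z$ with a unit
  vector $\hat z \in \mathbb{C}^r$, and let $M$ be the $d \times 2$ matrix with
  columns $\ket{0}$ and $\sqrt{r} \ket{\hat z}$. Then $M^\dagger J M = I$, and
  \begin{align}
    \label{eq:block}
    M^\dagger A(z,h) M =
    \begin{pmatrix} h & \sqrt{r}|z| \\ \sqrt{r}|z| & -h \end{pmatrix}
  \end{align}
  has eigenvalues $\pm \|(z,h)\|$. On the orthogonal complement of the range
  of $M$, the operators $A(z,h)$ and $J$ act as $-h/r$ and $1/r$. Hence
  $A(z,h) \ge -\|(z,h)\| J$. Since $\Tr J = 2$, the first claim follows from
  Eq.~\eqref{eq:nu}.

  For the second claim, let
  $\Pi/r = \sum_j \mu_j \ket{\hat z_j}\!\bra{\hat z_j}$ be a convex
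  combination. Let $M_j$ correspond to $z_j$, and let $P_j^\pm$ be the
  eigenprojectors of the matrix~\eqref{eq:block} for $(z_j, h_j)$. The
  operators $\mu_j M_j P_j^\pm M_j^\dagger$ form a measurement, because they
  sum to
  $\sum_j \mu_j (\ket{0}\!\bra{0} + r \ket{\hat z_j}\!\bra{\hat z_j}) = I$.
  Assign the outcome $(j,-)$ to $\sigma_j$ and the outcome $(j,+)$ to its
  reverse. The sum in Eq.~\eqref{eq:nu} is then
  $-2 \sum_j \mu_j \|\avg{\sigma_j}\|$.
\end{proof}

A \emph{periodic constraint} is a triple $(a, p, e)$, where
$a \in \mathbb{Z}^D \setminus \{0\}$ and $e : \mathbb{Z} \to \{0,1\}$ has the
positive integer $p$ as a period. A point $x \in \mathbb{R}^D$ satisfies it if
$a \cdot x$ is an integer and $e(a \cdot x) = 0$. We obtain such constraints by
encoding truth assignments as residues, an idea that goes back to Stockmeyer
and Meyer~\cite{SM73}.

Consider a $k$-CNF formula on $n$ variables, with no empty or repeated clauses.
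Split the variables into $n' := \lceil n/\beta \rceil$ blocks of size at most
$\beta$, an integer to be chosen later. Let $q_1 < \dots < q_{n'} =: Q$ be the
first $n'$ primes not smaller than $2^\beta$, and set
\begin{align*}
  P := Q^{\lceil n'/D \rceil}, \qquad
  s := \left\lceil \sqrt{5 r^2 P k Q^k} \right\rceil.
\end{align*}

\begin{lmm}[Encoding]
  \label{lmm:encode}
  There are explicit periodic constraints $(a_t, p_t, e_t)$,
  $t = 1, \dots, T$, with $D \le T \le D^2 (2n+1)^k$ and $|a_t| \le kQ^k$, where
  each $p_t$ is a product of at most $k$ distinct primes $q_j$, such that:
  \begin{enumerate}
  \item $\sum_t (a_t \cdot x)^2 = \Lambda |x|^2$ for all $x$, where $\Lambda$
    is a positive integer;
  \item if the formula is unsatisfiable, no $x$ satisfies all the constraints;
  \item if the formula is satisfiable, there is a balanced set of points $x$
    that satisfy all the constraints and have $|a_t \cdot x| \le s^2$ for all
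    $t$.
  \end{enumerate}
\end{lmm}

\begin{proof}
  Assign each block $j$ to a coordinate $\alpha(j)$, with at most
  $\lceil n'/D \rceil$ blocks per coordinate. A point $x \in \mathbb{Z}^D$
  encodes the assignment in which block $j$ is given by the lowest binary
  digits of $x_{\alpha(j)} \bmod q_j$. For a clause that meets the set $S$ of
  blocks, define $p$ and $a$ by
  \begin{align*}
    p := \prod_{j \in S} q_j, \qquad
    a \cdot x := \sum_{j \in S} \frac{p}{q_j} x_{\alpha(j)}.
  \end{align*}
  For $j \in S$ one has $a \cdot x \equiv (p/q_j) x_{\alpha(j)}$ modulo $q_j$,
  and $p/q_j$ is invertible modulo $q_j$. Let $e(m) := 1$ if the blocks read
  from the residues $(p/q_j)^{-1} m \bmod q_j$ violate the clause, and
  $e(m) := 0$ otherwise. An integer point then satisfies $(a,p,e)$ exactly when
  its assignment satisfies the clause.

  Add constraints with period $1$ and $e = 0$ for the coordinate forms
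  $x_1, \dots, x_D$. For each clause vector
  $a = (a^{(1)}, \dots, a^{(D)})$, do the same for the nonzero forms
  $a^{(i)} x_j - a^{(j)} x_i$ with $i<j$. The added constraints hold exactly on
  $\mathbb{Z}^D$, which gives the second property. The first follows from
  Lagrange's identity
  \begin{align*}
    (a \cdot x)^2 + \sum_{i<j} \left( a^{(i)} x_j - a^{(j)} x_i \right)^2
    = |a|^2 |x|^2.
  \end{align*}

  Suppose now that the formula is satisfiable. By the Chinese remainder
  theorem, the solutions contain a product of $D$ two-sided arithmetic
  progressions with steps at most $P$. Every point of $\mathbb{R}^D$ is thus
  within $\sqrt{D} P/2 \le rP$ of a solution. Let $\mathcal{X}$ be the set of
  nonzero solutions with $|x| \le 5r^2P$. They all have
  $|a_t \cdot x| \le s^2$. For a unit vector $u$, a solution $x$ within $rP$ of
  $4r^2Pu$ belongs to $\mathcal{X}$, and its direction $\hat x$ has
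  $|\hat x - u| \le 1/(2r)$.

  If $\mathcal{X}$ were not balanced, the separation theorem would give a
  Hermitian $X$ on $\mathbb{C}^r$ with $\bra{\hat x} X \ket{\hat x} < \Tr[X]/r$
  for all $x \in \mathcal{X}$. After shifting and scaling, $X$ is traceless
  with operator norm one. Its largest eigenvalue is then at least $1/r$. Taking
  for $u$ a corresponding eigenvector, we find $x \in \mathcal{X}$ with
  $\bra{\hat x} X \ket{\hat x} \ge 1/r - 2|\hat x - u| \ge 0$, a contradiction.
\end{proof}

The next lemma tests about $2L^2$ values of a periodic constraint with $3L$
vectors.

\begin{lmm}[Compression]
  \label{lmm:gadget}
  Let $(a,p,e)$ be a periodic constraint, and let $L$ be a positive multiple of
  $p$. Set $c_m := 4m + 2 + e(m+1) - e(m)$ and
  \begin{align*}
    W := \left\{ (4a, -c_i) \mid 0 \le i < L \right\} \cup
    \left\{ (0, 4Lj) \mid -L \le j < L \right\} \subset \mathbb{Z}^{D+1}.
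  \end{align*}
  Then $|W| = 3L$, and there is an explicit nonnegative integer $C_W = O(L^4)$
  such that, for all $x \in \mathbb{R}^D$,
  \begin{align*}
    \sum_{\{w,w'\} \subseteq W} |(x,1) \cdot (w - w')|
    = C_W + 4(a \cdot x)^2
    - \min_{m \in \mathbb{Z}, \, |m| \le L^2}
    \left[ 4(a \cdot x - m)^2 + 2e(m) \right].
  \end{align*}
\end{lmm}

\begin{proof}
  One has $c_{m+1} - c_m \ge 2$, so the listed vectors are distinct. The pairs
  within either part of $W$ contribute an integer $O(L^4)$ that does not depend
  on $x$. By periodicity $c_i + 4Lj = c_{i+Lj}$. With $\xi := a \cdot x$, the
  remaining pairs therefore contribute
  $\sum_{l=-L^2}^{L^2-1} |4\xi - c_l|$. Now $c_l = E(l+1) - E(l)$ for
  $E(l) := 2l^2 + e(l)$. As the $c_l$ increase, this contribution equals
  \begin{align*}
    \max_{|m| \le L^2} \left[ \sum_{l=-L^2}^{m-1} (4\xi - c_l)
    - \sum_{l=m}^{L^2-1} (4\xi - c_l) \right]
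    = E(L^2) + E(-L^2) + \max_{|m| \le L^2} \left[ 8m\xi - 2E(m) \right].
  \end{align*}
  The claim follows from $8m\xi - 2E(m) = 4\xi^2 - 4(\xi-m)^2 - 2e(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Apply Lemma~\ref{lmm:gadget} to each constraint of Lemma~\ref{lmm:encode},
  with $L_t := s p_t$. Call the resulting sets $W_1, \dots, W_T$, and let
  $W_{-t} := -W_t$. These $2T$ sets, the \emph{clusters}, have total size
  \begin{align}
    \label{eq:size}
    N = 6s \sum_{t=1}^T p_t.
  \end{align}
  One has $2r \le T \le N/2$. Since $|a_t| \le s^2$, also $\Lambda \le N^5$,
  and every vector of $W_{\pm t}$ has length at most $8L_t^2 \le N^2/2$.

  \emph{Step 1: an integer gap.} Let $\mathcal{Z} \subset \mathbb{Z}^{D+1}$ be
  the set of all sums $\sum_t \avg{\sigma_t}$ over the $2T$ clusters, where
  $\sigma_t$ is an ordering of $W_t$. Note that $\mathcal{Z} = -\mathcal{Z}$.
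  Let $C := 2\sum_{t=1}^T C_{W_t}$. By Eq.~\eqref{eq:support} and
  Lemmas~\ref{lmm:encode} and~\ref{lmm:gadget},
  \begin{align}
    \label{eq:phi}
    \max_{(y,b) \in \mathcal{Z}} (x \cdot y + b)
    = C + 8\Lambda |x|^2 - \Delta(x).
  \end{align}
  Here $\Delta(x) \ge 0$, with equality exactly when $x$ satisfies all the
  constraints and $|a_t \cdot x| \le L_t^2$ for all $t$. Substituting
  $x = y/(16\Lambda)$ shows that every $(y,b) \in \mathcal{Z}$ obeys
  \begin{align}
    \label{eq:gap}
    \Theta(y,b) := |y|^2 + 32\Lambda (b - C)
    \le -32 \Lambda \, \Delta\!\left( \frac{y}{16\Lambda} \right) \le 0.
  \end{align}
  If the formula is unsatisfiable, then $\Delta > 0$ everywhere, so the integer
  $\Theta$ is at most $-1$ on $\mathcal{Z}$. If instead $\Delta(x) = 0$, let
  $(y,b)$ attain the maximum in Eq.~\eqref{eq:phi} at $x$. Then
  $b - C = 8\Lambda|x|^2 - x \cdot y$, so
  $\Theta(y,b) = |y - 16\Lambda x|^2$. By Eq.~\eqref{eq:gap}, this forces
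  \begin{align}
    \label{eq:yes}
    y = 16 \Lambda x, \qquad \Theta(y,b) = 0.
  \end{align}

  \emph{Step 2: the ensemble.} Define
  \begin{align*}
    \kappa := N^5, \qquad K := 16 \Lambda r \kappa^2, \qquad
    n_* := \sum_{t<t'} |W_t| |W_{t'}| (t' - t), \qquad H := \frac{K}{n_*}.
  \end{align*}
  Since $T \le n_* \le N^3$, one has $TH \le K$ and $H \ge 16N^7$. Let
  $\bar w_t$ be the centroid of $W_t$. For each $w \in W_t$, write
  $w - \bar w_t = (y_w, b_w)$, a vector of length at most $N^2$, and form
  \begin{align*}
    v := (\kappa y_w, \ b_w + tH).
  \end{align*}
  These $N$ vectors are distinct, because different clusters lie at different
  heights. They are also closed under negation. The operator norm of $A(v)$ is
  at most $\kappa N^2 + N^2 + TH \le 2K$. So with $\lambda := 1/(2dK)$, the
  operators of Lemma~\ref{lmm:embed} form an ensemble of the required kind.

  Call an ordering \emph{stacked} if it lists the clusters one after another by
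  increasing $t$. In a stacked ordering, the pairs from different clusters
  contribute $(0, n_* H) = (0, K)$ to $\avg{\sigma}$. The stacked orderings
  therefore give exactly the vectors $\avg{\sigma} = (\kappa y, K + b)$ with
  $(y,b) \in \mathcal{Z}$. With $g_0 := K^2 + 2KC$, their norms are
  \begin{align}
    \label{eq:stacked}
    \|\avg{\sigma}\|^2 = g_0 + r\kappa^2 \Theta(y,b) + b^2,
    \qquad \textrm{where } |b| \le N^4.
  \end{align}

  \emph{Step 3: a stacked ordering maximizes the norm.} Let
  $\avg{\sigma} = (z,h)$ maximize $\|\cdot\|$ over all orderings. After
  reversing $\sigma$ if necessary, $h \ge 0$. Since
  $\mathcal{Z} = -\mathcal{Z}$, the maximum is at least $K$. Moreover
  $|z| \le \kappa N^4$, so $h^2 \ge K^2 - \kappa^2 N^9 \ge \kappa^4$.

  By the Cauchy--Schwarz inequality for the inner product associated with
  $\|\cdot\|$, the ordering $\sigma$ also maximizes $u \cdot \avg{\sigma}$ for
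  the fixed vector $u := (rz/h, 1)$. It therefore lists the vectors by
  nondecreasing $u \cdot v$. For $v$ in cluster $t$,
  \begin{align*}
    |u \cdot v - tH| \le
    \frac{r \cdot \kappa N^4 \cdot \kappa N^2}{\kappa^2} + N^2
    \le 2N^7 < \frac{H}{2}.
  \end{align*}
  Hence $\sigma$ is stacked.

  \emph{Step 4: the gap in the guesswork.} If the formula is unsatisfiable,
  Steps~1 and~3 and Eq.~\eqref{eq:stacked} give
  $\|\avg{\sigma}\|^2 \le g_0 - N^{10} + N^8 \le g_0 - 1$ for every ordering.
  By Lemma~\ref{lmm:embed}, $\nu \le \sqrt{g_0 - 1}$.

  If the formula is satisfiable, $\Delta$ vanishes on the balanced set of
  Lemma~\ref{lmm:encode}. For each $x$ in that set, Eqs.~\eqref{eq:yes}
  and~\eqref{eq:stacked} give an ordering with $\avg{\sigma} = (z,h)$, where
  $z = 16\Lambda\kappa x$ and $\|\avg{\sigma}\|^2 \ge g_0$. By
  Lemma~\ref{lmm:embed}, $\nu \ge \sqrt{g_0}$.

  The two cases thus place $G_{\min}$ on opposite sides of a known interval of
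  length at least $\lambda/(2N\sqrt{g_0})$. Both $1/\lambda$ and $g_0$ are
  $N^{O(1)}$, so this length exceeds $3N^{-c}$ for an absolute constant $c$. An
  approximation within $N^{-c}$ therefore decides the formula.

  \emph{Step 5: the parameters.} The ensemble and $g_0$ can be computed in time
  $N^2 (nQ \log N)^{O(1)}$. The entries have a common denominator at most
  $N^{O(1)} \prod_j q_j$, and $\prod_j q_j \le P^D \le N^{2D}$. For fixed $d$
  this denominator has $O(\log N)$ bits.

  For the first statement, fix $d$ and $k$ and let
  $\beta := \lceil \sqrt{n} \rceil$. Chebyshev's bounds give
  $Q = 2^{\beta + O(\log n)}$. Hence $Q^k = 2^{o(n)}$ and
  $P = 2^{n/D + o(n)}$, and Eq.~\eqref{eq:size} yields
  \begin{align*}
    N = 2^{n/(2D) + o(n)}.
  \end{align*}
  We may assume $\eta \le 1$, so that $2D - \eta > 2$. An algorithm with
  running time $O(N^{2D - \eta})$ would then decide $k$-SAT in time
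  $2^{(1 - \eta/(2D))n + o(n)}$ for every $k$. This contradicts SETH.

  For the second statement, take $k = 3$, $\beta = 1$, and $d = n+1$. Then
  $P = Q$ is the $n$-th prime, and $N$ is polynomial in $n$. The construction
  is a polynomial-time reduction from $3$-SAT.
\end{proof}

\section{Conclusion}

In every fixed dimension $d$, we computed the guesswork exactly, for any prior
and any nondecreasing cost, with an expected number $O(N^{4(d-1)} \log N)$ of
operations. Under the randomized SETH the exponent cannot be lowered, even for
centrally symmetric ensembles with uniform prior, and for unbounded dimension
the problem is NP-hard. Our hard instances consist of mixed states, and we
leave open whether the same bounds hold for pure states. We also leave open
whether the exponent $3$ for vertex-transitive qubit ensembles can be improved.
The constants in Theorem~\ref{thm:upper} come from quantifier elimination, and
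we have not estimated their growth with $d$.

\begin{thebibliography}{99}

\bibitem{CCWF15} W. Chen, Y. Cao, H. Wang, and Y. Feng, \textit{Minimum
  guesswork discrimination between quantum states}, Quantum Inf. Comput.
  \textbf{15}, 737 (2015).

\bibitem{HKDW22} E. P. Hanson, V. Katariya, N. Datta, and M. M. Wilde,
  \textit{Guesswork with quantum side information}, IEEE Trans. Inf. Theory
  \textbf{68} (2022), arXiv:2001.03598.

\bibitem{DBK22} M. Dall'Arno, F. Buscemi, and T. Koshiba, \textit{Guesswork of
  a quantum ensemble}, IEEE Trans. Inf. Theory \textbf{68} (2022),
  arXiv:2012.09350.

\bibitem{Mas94} J. L. Massey, \textit{Guessing and entropy}, Proc. IEEE Int.
  Symp. Inf. Theory, 204 (1994).

\bibitem{Ari96} E. Arikan, \textit{An inequality on guessing and its
  application to sequential decoding}, IEEE Trans. Inf. Theory \textbf{42}, 99
  (1996).

\bibitem{DBK21} M. Dall'Arno, F. Buscemi, and T. Koshiba, \textit{Computing
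  the quantum guesswork: a quadratic assignment problem}, arXiv:2112.01666.

\bibitem{AND23} B. Avirmed, K. Niinomi, and M. Dall'Arno, \textit{Adversarial
  guesswork with quantum side information}, arXiv:2306.12633.

\bibitem{Dal23} M. Dall'Arno, \textit{On the measurement attaining the quantum
  guesswork}, arXiv:2302.06783.

\bibitem{EOS86} H. Edelsbrunner, J. O'Rourke, and R. Seidel,
  \textit{Constructing arrangements of lines and hyperplanes with
  applications}, SIAM J. Comput. \textbf{15}, 341 (1986).

\bibitem{OR04} S. Onn and U. G. Rothblum, \textit{Convex combinatorial
  optimization}, Discrete Comput. Geom. \textbf{32}, 549 (2004),
  arXiv:math/0309083.

\bibitem{DJ26} P. Dewasurendra and S. Jayawardhana, \textit{Convex networks
  remain hard to certify: dimension-accuracy barriers for Lipschitz
  constants}, arXiv:2608.16150.

\bibitem{DFG26} A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich,
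  T. J. Logarajah, G. Loho, M. More, and M. Stargalla, \textit{Parameterized
  complexity of $L_p$-Lipschitz constants for input convex neural networks and
  $L_p$-norm maximization over zonotopes}, arXiv:2608.24865.

\bibitem{BPR06} S. Basu, R. Pollack, and M.-F. Roy, \textit{Algorithms in Real
  Algebraic Geometry}, 2nd ed. (Springer, 2006).

\bibitem{vdD98} L. van den Dries, \textit{Tame Topology and O-minimal
  Structures} (Cambridge University Press, 1998), Chapters 2--4 and 6.

\bibitem{EM90} H. Edelsbrunner and E. P. M\"ucke, \textit{Simulation of
  simplicity}, ACM Trans. Graph. \textbf{9}, 66 (1990).

\bibitem{DT10} M. E. Deconinck and B. M. Terhal, \textit{Qubit state
  discrimination}, Phys. Rev. A \textbf{81}, 062304 (2010).

\bibitem{SW92} M. Sharir and E. Welzl, \textit{A combinatorial bound for linear
  programming and related problems}, Proc. STACS 92, Lecture Notes in Comput.
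  Sci. \textbf{577} (1992).

\bibitem{Cla95} K. L. Clarkson, \textit{Las Vegas algorithms for linear and
  integer programming when the dimension is small}, J. ACM \textbf{42}, 488
  (1995).

\bibitem{MKP14} P. P. Markopoulos, G. N. Karystinos, and D. A. Pados,
  \textit{Optimal algorithms for $L_1$-subspace signal processing}, IEEE Trans.
  Signal Process. \textbf{62}, 5046 (2014).

\bibitem{IP01} R. Impagliazzo and R. Paturi, \textit{On the complexity of
  $k$-SAT}, J. Comput. Syst. Sci. \textbf{62}, 367 (2001).

\bibitem{SM73} L. J. Stockmeyer and A. R. Meyer, \textit{Word problems
  requiring exponential time}, Proc. 5th ACM Symp. Theory of Computing, 1
  (1973).

\end{thebibliography}
\end{document}
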